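# A van der Sluis Theorem for Symmetric Indefinite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ be a nonsingular real symmetric matrix with at most $q$ nonzeros per row. Let $k$ be the smaller of its numbers of positive and negative eigenvalues, and let $\kappa_*$ be its optimal spectral condition number under diagonal scaling. We prove that symmetric equilibration in a $p$-norm, $1\le p<\infty$, gives a condition number of at most $C\kappa_*^{k+1}$, provided that the $p$th powers of the row norms agree to within a factor $1+\varepsilon$ with $k\varepsilon<1$. The constant $C$ depends only on $k,q,p,\varepsilon$. A bound of the same form holds for matching-based scaling. For every $k\ge1$ and $0<\varepsilon<1/k$ the exponent $k+1$ is best possible, and there is no such bound for $\varepsilon=1/k$ or for the ∞-norm. The iteration of Knight, Ruiz and Uçar reaches a sufficient tolerance in a number of steps polynomial in $k$, $p$ and $\log(q\kappa(A))$, whatever the order of $A$. No scaling computed from the moduli of the entries alone has an exponent below $1+k/2$. Using the signs as well, we attain the exponent 3 in $O(\mathrm{nnz}+k^3q^6)$ exact operations.

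**Key-words:** Matrix scaling, equilibration, condition number, inertia, symmetric indefinite matrices

## 1 Introduction

A symmetric scaling replaces a symmetric matrix $A$ by $DAD$, where $D$ is positive diagonal. We study the following question: if $D$ makes the rows about equally long, how does the condition number of $DAD$ compare with the best that any scaling can achieve? Throughout, $A$ is real, symmetric and nonsingular, of order $n$, with at most $q$ nonzeros per row and nnz nonzeros in all. We write $\|\cdot\|$ for the spectral norm and set

$$\kappa(A)=\|A\|\,\|A^{-1}\|,\qquad \kappa_*=\kappa_*(A)=\inf_D\kappa(DAD).$$

Different left and right scalings would give the same infimum, because $DAE$ is similar to the symmetric matrix $(DE)^{1/2}A(DE)^{1/2}$. The *index* $k$ of $A$ is the smaller of its numbers of positive and negative eigenvalues. Scaling leaves $q$, $k$ and $\kappa_*$ unchanged.

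Sparse solvers for indefinite systems rely on a few inexpensive scalings. Bunch [5] equilibrates in the ∞-norm. Duff and Pralet [8] symmetrize the scaling obtained from a maximum product matching [7, 15]. Knight, Ruiz and Uçar [13] give a symmetry preserving iteration for any $p$-norm. In their experiments, the 1-norm iteration raised the estimated condition number of one unsymmetric matrix by a factor of about $10^{34}$, yet the 1- and 2-norm iterations appeared safe on symmetric matrices. Their theorems concern convergence and give no bound on the resulting condition number.

For definite matrices the answer is classical. Van der Sluis [18] showed that scaling to unit diagonal gives a condition number of at most $q\kappa_*$. For general matrices, optimal or nearly optimal scalings can be found from the inverse [3, 17] or by convex optimization [4, 16], at much greater cost than equilibration. A guarantee for matching-based scaling can be read off from determinants. That scaling maximizes $|\det|$ among scalings with entries bounded by one, which gives the bound $q^n\kappa_*^{n-1}$. We know of no published bound for equilibrated indefinite matrices with an exponent independent of $n$.

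We show that the exponent is determined by the index. It is exactly $k+1$, both for the class of matching-based scalings and for equilibration in a finite $p$-norm to any positive tolerance below $1/k$. Van der Sluis's theorem, with a larger constant, is the case $k=0$. The bound is informative when $k$ is small, as it is for a definite problem with a few constraints or for a shift near one end of a spectrum. Our examples show that symmetry alone does not give a fixed exponent.

Section 2 proves the bound and shows that the exponent and the tolerance are sharp. Section 3 shows that the exponent 2 suffices for all but $2k$ eigenvalues, and bounds the number of iterations needed. Section 4 proves a lower bound for all methods that ignore signs, and gives an algorithm with exponent 3. Section 5 concludes. All statements are for exact arithmetic.

## 2 The bound

Fix $1\le p<\infty$. For a symmetric matrix $B$, put $r_i=\sum_j|b_{ij}|^p$. We call $B$ *$\varepsilon$-balanced in the $p$-norm* if

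$$\max_i r_i\le(1+\varepsilon)\min_i r_i .$$

The iteration of [13] starts from $A^{(0)}=A$ and forms

$$A^{(t+1)}=R_t^{-1}A^{(t)}R_t^{-1},\qquad R_t=\operatorname{diag}\big(\|a_i^{(t)}\|_p^{1/2}\big),\tag{1}$$

where $a_i^{(t)}$ is the $i$th row of $A^{(t)}$. A nonsingular matrix has a transversal of nonzeros. Hence all row norms tend to 1, by [13, Theorem 1] applied to $(|a_{ij}|^p)$, and (1) reaches every positive tolerance.

We call $B$ *matched* if all its entries have modulus at most 1 and some transversal consists of entries of modulus 1. The scaling of [8] produces a matched matrix. So does scaling a positive definite matrix to unit diagonal.

### 2.1 A common property

We use a single property of these scalings. For $\tau>0$ and a set $X$ of columns, let

$$N_\tau(X)=\{i:\ |b_{ij}|\ge\tau\text{ for some }j\in X\}.$$

If $B$ has index $k$, we call $\tau$ a *Hall level* of $B$ when $|N_\tau(X)|\ge|X|$ for all $X$ with $|X|\le k+1$. The next lemma adapts the known link between approximate scaling and Hall's condition [14] to sets of this size.

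**Lemma 1.** *Let $B$ be nonsingular and symmetric, with index $k$ and at most $q$ nonzeros per row.*

1. *Suppose that $B$ is $\varepsilon$-balanced in the $p$-norm with $k\varepsilon<1$, and let $r=\min_i r_i$. Then*
$$\tau=\Big(\frac{r(1-k\varepsilon)}{(k+1)q}\Big)^{1/p}$$
*is a Hall level, and $\|B\|\le q^{1-1/p}((1+\varepsilon)r)^{1/p}$.*
2. *If $B$ is matched, then 1 is a Hall level and $\|B\|\le q$.*

*Proof.* The norm of a symmetric matrix is at most its largest row 1-norm. This and Hölder's inequality give both norm bounds. The Hall level in part 2 comes from the transversal.

For part 1, suppose that $|X|=s\le k+1$ and $|N_\tau(X)|\le s-1$. Split the entries of the columns in $X$ according to whether their row lies in $N_\tau(X)$. This gives

$$sr<(s-1)(1+\varepsilon)r+sq\tau^p\le(s-1)r+k\varepsilon r+(1-k\varepsilon)r=sr,$$

a contradiction. □

### 2.2 Condition number analysis

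**Theorem 1.** *Let $B$ be a nonsingular real symmetric matrix with index $k$ and Hall level $\tau$, and let $\mu\ge\|B\|/\tau$. Then*

$$\kappa(B)\le\big(81\,\mu^2\kappa_*(B)\big)^{k+1}.$$

The proof compares $B$ with another of its scalings through factorizations of the form $F^TJF$, which are familiar from relative perturbation theory [19]. The two factors differ by a transformation with only $k$ parameters. If one parameter is large, the Hall level forces a nearly triangular structure, and that structure allows the parameter to be reduced at little cost.

We prepare two facts. Replacing $B$ by $-B$ if necessary, assume that it has $k\le n/2$ negative eigenvalues. Let $J$ be the permutation matrix that exchanges $i$ and $n+1-i$ for $i\le k$ and fixes the other indices. It has the same inertia as $B$. Call $T=\operatorname{diag}(t_1,\dots,t_n)$ *admissible* if

$$t_1\ge\dots\ge t_n>0,\qquad t_it_{n+1-i}=1\ \text{ for all }i,\qquad t_i=1\ \text{ for }k<i\le n-k.$$

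Such a matrix satisfies $TJT=J$. The first fact is a form of the hyperbolic CS decomposition [11], and is proved in Appendix A for completeness.

**Lemma 2.** *Let $S$ be positive diagonal, and suppose that $\|B\|=\|SBS\|=1$. There are a matrix $F$ and an admissible $T$ such that $B=F^TJF$, $\|F\|=1$, and $G=TFS$ satisfies*

$$\|G\|=1,\qquad \sigma_{\min}(G)=\kappa(SBS)^{-1/2}.$$

**Lemma 3.** *Let $Y$ be block upper triangular, and let $W=\operatorname{diag}(w_1I,\dots,w_mI)$ be partitioned in the same way, with $w_1\ge\dots\ge w_m>0$. Then $\|W^{-1}YW\|\le\|Y\|$.*

*Proof.* Up to a scalar, $W$ is a product of matrices $\operatorname{diag}(\rho I,I)$ with $\rho\ge1$, each split at a block boundary. Conjugating by one of these multiplies the upper right block by $1/\rho$. The result is a convex combination of $Y$ and $\Sigma Y\Sigma$, where $\Sigma=\operatorname{diag}(I,-I)$, and it is still block upper triangular. □

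*Proof of Theorem 1.* We may assume that $\|B\|=1$ and $\mu=1/\tau$. Note that $\mu\ge1$. Take any positive diagonal $S=\operatorname{diag}(s_j)$ with $\|SBS\|=1$, and take $F,T,G$ from Lemma 2. Write $f_j$ for the $j$th column of $F$, and put

$$\sigma=\kappa(SBS)^{-1/2},\qquad \Gamma=1+8\mu/\sigma\le9\mu/\sigma .$$

For $1\le r<n$, define the nested sets

$$C_r=\{j:\ \|f_j(1{:}r)\|\ge\tau/2\}.$$

If $j\in C_r$, then $1\ge\|Ge_j\|\ge t_rs_j\tau/2$, so $s_j\le2\mu/t_r$. Since $\|F\|=1$, it follows that

$$\|G(l{:}n,\,C_r)\|\le2\mu\,t_l/t_r\qquad(l>r).\tag{2}$$

Call $r$ a *cut* if $t_r/t_{r+1}>\Gamma$. By admissibility, $r$ is a cut exactly when $n-r$ is, and then one of these two numbers is at most $k$.

*Step 1: $|C_r|=r$ at every cut.* Suppose that $|C_r|>r$. Then some unit vector $x$ supported on $C_r$ is annihilated by the first $r$ rows of $G$. By (2), $\sigma\le\|Gx\|\le2\mu/\Gamma<\sigma$, which is impossible. Hence $|C_r|\le r$ at every cut.

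Now let $r\le k$ be a cut, and let $X$ be the complement of $C_{n-r}$. We have just shown that $|X|\ge r$. The matrix $J$ exchanges the first $r$ coordinates with the last $r$. So for $i\notin C_r$ and $j\in X$,

$$|b_{ij}|=|f_i^TJf_j|\le\|f_i(1{:}r)\|\,\|f_j\|+\|f_i\|\,\|f_j(1{:}n-r)\|<\tau .$$

Thus $N_\tau(X)\subseteq C_r$. A subset of $X$ with $r+1\le k+1$ elements would violate the definition of a Hall level, so $|X|=r$. Applying that definition to $X$ itself gives $|C_r|\ge r$. Therefore $|C_r|=r$ and $|C_{n-r}|=n-r$.

*Step 2: reducing the ratios at the cuts.* Renumber the indices of $B$ and $S$, and with them the columns of $F$ and $G$, so that $C_r=\{1,\dots,r\}$ at every cut. The cuts divide the rows and columns into blocks $1,\dots,m$. Let $\gamma_a>\Gamma$ be the ratio $t_r/t_{r+1}$ at the cut after block $a$. Define $W=\operatorname{diag}(w_aI)$ by

$$w_a/w_{a+1}=\gamma_a/\Gamma,\qquad w_1w_m=1,$$

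and put

$$T'=W^{-1}T,\qquad S'=SW,\qquad G'=W^{-1}GW=T'FS'.$$

The consecutive ratios of $T'$ are $\min(t_r/t_{r+1},\Gamma)$, and $t_1't_n'=1$. Hence $T'$ is admissible, and

$$1/t_n'=t_1'\le\Gamma^kt_{k+1}'\le\Gamma^k.\tag{3}$$

For $a>b$, inequality (2) gives $\|G_{ab}\|\le2\mu/(\gamma_b\cdots\gamma_{a-1})$. Consequently both $G_{ab}$ and $G'_{ab}=(w_b/w_a)G_{ab}$ have norm at most $2\mu\Gamma^{-(a-b)}$.

Write $G=U+L$ and $G'=U'+L'$, where $L$ and $L'$ are the strictly lower block triangular parts. The norm of one block subdiagonal is the largest norm of its blocks. Summing over the subdiagonals gives

$$\|L\|,\ \|L'\|\le\frac{2\mu}{\Gamma-1}=\frac\sigma4 .$$

So $\|U\|\le5/4$ and $\sigma_{\min}(U)\ge3\sigma/4$. Lemma 3, applied to $U$ and to $U^{-1}$, shows that $U'=W^{-1}UW$ satisfies the same bounds. Therefore

$$\|G'\|\le3/2,\qquad\sigma_{\min}(G')\ge\sigma/2.\tag{4}$$

*Step 3: returning to $B$.* Since $T'$ is admissible, $S'BS'=G'^TJG'$, and so $\|(S'BS')^{-1}\|\le4/\sigma^2$. Every column of $B$ contains an entry of modulus at least $\tau$, so $\|f_j\|\ge\|Be_j\|\ge\tau$. By (3) and (4),

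$$3/2\ge\|G'e_j\|\ge\Gamma^{-k}\tau s_j'.$$

Hence $\|S'\|\le\frac32\mu\Gamma^k$, and

$$\kappa(B)=\|S'(S'BS')^{-1}S'\|\le\frac{9\mu^2\Gamma^{2k}}{\sigma^2}\le\big(81\mu^2\kappa(SBS)\big)^{k+1}.$$

Taking the infimum over $S$ completes the proof. □

Lemma 1 now gives the main result.

**Corollary 1.** *Let $A$ be nonsingular and symmetric, with index $k$ and at most $q$ nonzeros per row. Then $\kappa(DAD)\le(81\mu^2\kappa_*)^{k+1}$ in each of the following cases.*

1. *$DAD$ is $\varepsilon$-balanced in a $p$-norm with $1\le p<\infty$ and $k\varepsilon<1$, and*
$$\mu=q\Big(\frac{(k+1)(1+\varepsilon)}{1-k\varepsilon}\Big)^{1/p}.$$
2. *$DAD$ is matched, and $\mu=q$.*

### 2.3 Sharpness

**Theorem 2.** *Let $k\ge1$.*

1. *For $0<\zeta<\eta\le1$ there is a symmetric matrix $B$ of order $2k+2$ and index $k$, with four nonzeros per row, such that*
$$\kappa(B)=1/\zeta\ge\eta^k\kappa_*(B)^{k+1}.$$
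*It is $\eta$-balanced in every finite $p$-norm, and $2B$ is matched.*
2. *For $0<\delta\le1$ there is a symmetric matrix $B_\delta$ of order $2k+1$ and index $k$ such that $\kappa(B_\delta)\ge1/\delta$, while $\kappa_*(B_\delta)$ does not depend on $\delta$. It is $(1/k)$-balanced in every finite $p$-norm, and all its rows have ∞-norm 1.*

Letting $\zeta\to0$ in part 1 shows that the exponent in Corollary 1 cannot be lowered, either for a positive tolerance or for matched matrices. Part 2 shows that neither $k\varepsilon<1$ nor $p<\infty$ can be dropped.

*Proof.* Put $m=k+1$. Let $H_s$ be the $m\times m$ matrix with ones where $i+j=s$ and zeros elsewhere, and let

$$P_\pm=\frac12\begin{pmatrix}1&\pm1\\ \pm1&1\end{pmatrix},\qquad \Delta_\rho=\operatorname{diag}\big(\rho^{\,i-(m+1)/2}\big)_{i=1}^m .$$

Then $\Delta_\rho H_s\Delta_\rho=\rho^{s-m-1}H_s$. Also, $K\otimes P_++K'\otimes P_-$ is orthogonally similar to $K\oplus K'$. Take

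$$B=H_{m+1}\otimes P_++(\eta H_m+\zeta H_{2m})\otimes P_-.\tag{5}$$

The matrix $H_{m+1}$ is the reversal matrix of order $m$. The matrix $H_m+H_{2m}$ is the direct sum of the reversal matrix of order $m-1$ and the scalar 1. So the eigenvalues of $B$ have moduli $1$, $\eta$ and $\zeta$, and $\lfloor m/2\rfloor+\lfloor(m-1)/2\rfloor=k$ of them are negative.

Each $r_i$ equals $2^{1-p}(1+\eta^p)$ or $2^{1-p}(1+\zeta^p)$, so $B$ is $\eta$-balanced. The first term of (5) supplies the transversal for $2B$.

Now scale by $\Delta_\rho\otimes I$ with $\rho=(\eta/\zeta)^{1/m}$. The first term is unchanged, and the second becomes $(\eta/\rho)(H_m+H_{2m})\otimes P_-$. Hence $\kappa_*\le\rho/\eta$, which proves part 1.

For part 2, let $C$ be the $k\times(k+1)$ matrix with $c_{ii}=-1$ and all other entries equal to 1. Subtracting its last column from the others shows that it has rank $k$. Take

$$B_\delta=\begin{pmatrix}0&C\\C^T&\delta I\end{pmatrix}.$$

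The Schur complement $-CC^T/\delta$ shows that the index is $k$. Each $r_i$ equals $k+1$ or $k+\delta^p$. A null vector of $C$ gives the eigenvalue $\delta$. Finally, scaling by $\operatorname{diag}(\delta^{1/2}I,\delta^{-1/2}I)$ turns $B_\delta$ into $B_1$. □

## 3 Extensions

### 3.1 Exceptional scaling factors

The results of this section rest on the fact that at most $2k$ scaling factors can be extreme.

**Lemma 4.** *Let $B=DAD$ have index $k$ and Hall level $\tau$, and number the indices so that $d_1\ge\dots\ge d_n$. Then*

$$d_{k+1}^2\le\|B\|\,\|A^{-1}\|,\qquad d_{k+1}d_{n-k}\ge\tau/\|A\|.$$

*Proof.* We may assume that $A$ has $n-k$ positive eigenvalues. The span of their eigenvectors contains a unit vector $x$ supported on the first $k+1$ indices. Then

$$\|A^{-1}\|^{-1}\le x^TAx=(D^{-1}x)^TB(D^{-1}x)\le\|B\|/d_{k+1}^2 .$$

Next apply the definition of a Hall level to the last $k+1$ columns. It gives $i\ge k+1$ and $j\ge n-k$ with $\tau\le|b_{ij}|\le d_id_j\|A\|$. □

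### 3.2 The rest of the spectrum

**Theorem 3.** *Under the hypotheses of Theorem 1, choose the sign of $B$ so that it has $k$ negative eigenvalues. Then all but at most $2k$ eigenvalues of $B$ lie in the interval*

$$\big[\,\|B\|/(\mu\kappa_*)^2,\ \|B\|\,\big].$$

*Proof.* Normalize $\|B\|=1$. Let $A$ be any scaling of $B$ with $\|A\|=1$, and write $B=DAD$. Lemma 4 gives $d_{n-k}^{-2}\le\mu^2\kappa(A)$. So the leading principal submatrix of order $n-k$ of $B^{-1}=D^{-1}A^{-1}D^{-1}$ has norm at most $\mu^2\kappa(A)^2$. By interlacing, the $(k+1)$st largest eigenvalue of $B^{-1}$ is at most this number. Taking the infimum over $A$ shows that at most $k$ positive eigenvalues of $B$ lie below the interval. □

The exponent 2 cannot be lowered by excluding a larger fixed number of eigenvalues. To see this, take (5) with $k=1$, let $P_+$ be the orthogonal projector onto the all-ones vector in $\mathbb R^l$, and let $P_-=I-P_+$. The index is still 1, the number $1/l$ is a Hall level, and the eigenvalue $\zeta\le1/(\eta\kappa_*^2)$ has multiplicity $l-1$.

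**Corollary 2.** *Under the hypotheses of Theorem 1, MINRES applied to a system with matrix $B$ reduces the residual norm by a factor $\delta\in(0,1)$ within*

$$2k+\Big\lceil\mu\kappa_*\Big(\tfrac12\log\tfrac2\delta+k(k+1)\log(81\mu^2\kappa_*)\Big)\Big\rceil$$

*steps of exact arithmetic.*

*Proof.* We use the standard polynomial bound for a spectrum with outliers [9]. Multiply the factors $1-x/\lambda$, over the exceptional eigenvalues $\lambda$, by the Chebyshev polynomial of degree $m$ for the interval in Theorem 3, normalized to equal 1 at zero. On the spectrum, the product has modulus at most

$$2(2\kappa(B))^{2k}e^{-2m/(\mu\kappa_*)}.$$

The last display in the proof of Theorem 1 has a factor of 9 to spare, so $2\kappa(B)\le(81\mu^2\kappa_*)^{k+1}$. The claim follows. □

The step count is thus linear in $\kappa_*$ up to a logarithm, for every fixed index.

### 3.3 Number of iterations

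Recent global analyses of the alternating Sinkhorn iteration include [10, 20], and local rates for (1) appear in [13, 21]. These analyses see only the moduli of the entries. The next bound uses the inertia, and does not involve $n$.

**Theorem 4.** *Let $A$ be nonsingular and symmetric, with index $k$ and at most $q$ nonzeros per row. For $1\le p<\infty$ and $t\ge1$, the iterates (1) satisfy*

$$\max_i\big|\log\|a_i^{(t)}\|_p\big|\le\frac{5(k+1)\log\big(16(k+1)^2q^2\kappa(A)\,t\big)}{\sqrt t}.$$

Multiplying $A$ by a positive scalar does not change $A^{(t)}$ for $t\ge1$, so assume that $\|A\|=1$. For $u\in\mathbb R^n$, let $\rho_i(u)$ be the logarithm of the $p$-norm of row $i$ of the matrix $(a_{ij}e^{u_i+u_j})$. The map $\Phi(u)=u-\rho(u)$ has components

$$\Phi_i(u)=-\frac1p\log\sum_j|a_{ij}|^pe^{pu_j},$$

so it is nonexpansive in the ∞-norm. Iteration (1) becomes

$$u^{(0)}=0,\qquad u^{(t+1)}=\tfrac12\big(u^{(t)}+\Phi(u^{(t)})\big).$$

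We use the theorem of Baillon and Bruck [2]; see also [6]. Let $\Psi$ be a nonexpansive self-map of a bounded convex subset $\mathcal C$ of a normed space, let $x_0\in\mathcal C$, and let $x_{t+1}=\frac12(x_t+\Psi(x_t))$. Then

$$\|x_t-\Psi(x_t)\|\le2\operatorname{diam}(\mathcal C)/\sqrt{\pi t}.\tag{6}$$

Our map need not have a fixed point. The next lemma, proved in Appendix A, supplies an approximate one near the origin.

**Lemma 5.** *Let $\|A\|=1$, $0<\delta\le1$ and $g=\log(16(k+1)^2q^2\kappa(A)/\delta)$. There is a vector $y$ with $\|\rho(y)\|_\infty\le\delta$ and $\|y\|_\infty\le(2k+1)g$.*

*Proof of Theorem 4.* Apply Lemma 5 with $\delta=1/t$. Nonexpansiveness gives

$$\|u^{(s)}-y\|_\infty\le(2k+1)g+s\delta/2,\qquad \|\Phi(u^{(s)})-y\|_\infty\le\|u^{(s)}-y\|_\infty+\delta.$$

Since $g>2$, both $u^{(s)}$ and $\Phi(u^{(s)})$ lie, for $s\le t$, in the cube $\mathcal C$ of radius $(2k+2)g$ about $y$.

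Let $\Psi$ be $\Phi$ followed by coordinatewise projection onto $\mathcal C$. This is a nonexpansive self-map of $\mathcal C$, and it agrees with $\Phi$ at $u^{(0)},\dots,u^{(t)}$. By (6),

$$\|\rho(u^{(t)})\|_\infty\le\frac{8(k+1)g}{\sqrt{\pi t}}\le\frac{5(k+1)g}{\sqrt t}.\qquad□$$

Taking $\varepsilon=1/(2k+2)$ in Corollary 1 gives the following.

**Corollary 3.** *Under the hypotheses of Theorem 4,*

$$\kappa(A^{(t)})\le\big(81\,q^2(2k+2)^{2/p}\kappa_*\big)^{k+1}$$

*for all $t\ge t_0$, where $t_0=O\big(p^2(k+1)^4\log^2(2p(k+1)q\kappa(A))\big)$.*

Some dependence on $\kappa(A)$ is necessary. Start from the matrix $B_\delta$ of Theorem 2 with $k=1$, for which $\|\rho(0)\|_\infty\le\log2$. By nonexpansiveness, $\|\rho(u^{(t)})\|_\infty=2\|u^{(t+1)}-u^{(t)}\|_\infty$ never increases. Each step therefore reduces the condition number by a factor of at most 4.

## 4 The role of the signs

### 4.1 Methods that use only the moduli

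Equilibration and matching use only the numbers $|a_{ij}|$. For every such method, including (1) run to its limit, the exponent must grow linearly with $k$.

**Theorem 5.** *Let $k\ge1$ and $0<\eta\le1/4$. There are symmetric matrices $B_1,B_2$ of order $2k+2$ and index $k$, whose corresponding entries have equal moduli, such that $\kappa_*(B_1)=\kappa_*(B_2)\le\eta^{-2}$ and*

$$\max\{\kappa(DB_1E),\kappa(DB_2E)\}\ge\frac{\eta^{-(k+2)}}{8\cdot4^{k+1}}$$

*for all positive diagonal $D$ and $E$. Hence no scaling determined by the moduli guarantees an exponent below $1+k/2$.*

*Proof.* Use the notation of Section 2.3, with $\zeta=\eta(4\eta)^m\le\eta$. Let

$$K=H_{m+1}+\eta H_{m+2}+\zeta H_2,\qquad B_1=K\otimes P_++(\eta H_m+\zeta H_{2m})\otimes P_-.$$

Obtain $B_2$ by reversing the order of the block rows and block columns, which replaces $H_s$ by $H_{2m+2-s}$. The two matrices agree on the main block antidiagonal. Elsewhere, a block $aP_++bP_-$ of $B_1$ corresponds to the block $bP_++aP_-$ of $B_2$. So the moduli agree.

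Since $\|K-H_{m+1}\|\le1/2$, the index is $k$ and $\|K^{-1}\|\le2$. Scale $B_1$ by $\Delta_\rho\otimes I$ with $\rho=1/(4\eta)$. The matrix $K$ stays within $1/2$ of $H_{m+1}$, and the coefficient of $P_-$ becomes $4\eta^2(H_m+H_{2m})$. Thus $\kappa_*\le\eta^{-2}$.

Let $\alpha$ and $\omega$ be the first indices of blocks 1 and $m$. Both matrices have the entry $1/2$ in position $(\alpha,\omega)$, and

$$(B_1^{-1})_{\omega\omega}=(B_2^{-1})_{\alpha\alpha}\ge\tfrac12(1/\zeta-2)\ge1/(4\zeta).$$

Put $\theta=(d_\alpha e_\alpha/(d_\omega e_\omega))^{1/2}$. Bounding each norm below by these entries gives

$$\kappa(DB_1E)\ge\frac{\theta}{8\zeta},\qquad\kappa(DB_2E)\ge\frac1{8\zeta\theta}.$$

One of the two is at least $1/(8\zeta)$. □

### 4.2 An algorithm with exponent 3

For a sparse matrix of small index, the signs are needed on only a small set $S$ of indices. Algorithm 1 scales the other diagonal entries to modulus one. It then replaces the block on those other indices by $\mathrm iI$, where $\mathrm i=\sqrt{-1}$, and scales the resulting Schur complement on $S$. This replacement is the algebraic counterpart of the absorbing boundary conditions used for Helmholtz problems.

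**Algorithm 1: Symmetric scaling with a dense correction**

1. Set $S\leftarrow\{j:\ a_{jl}^2>|a_{jj}a_{ll}|\text{ for some }l\}$ and $s\leftarrow|S|$. Let $O$ be the complement of $S$.
2. Set $d_j\leftarrow|a_{jj}|^{-1/2}$ for $j\in O$. Stop if $s=0$.
3. Form $Z\leftarrow A_{SS}+\mathrm iA_{SO}D_O^2A_{OS}$ and $W\leftarrow Z^{-1}$.
4. Find the least $\lambda$, and positive vectors $x,y$, such that $|z_{jl}|x_jy_l\le\lambda$ and $|w_{jl}|/(x_jy_l)\le\lambda$ for all $j,l\in S$.
5. Set $d_j\leftarrow(x_jy_j/(s\lambda))^{1/2}$ for $j\in S$.

An index with a zero diagonal entry belongs to $S$, because $A$ has no zero row. So step 2 is well defined. After taking logarithms, step 4 is a maximum cycle mean problem on $2s$ vertices. Karp's algorithm [12], followed by a shortest path computation, solves it in $O(s^3)$ operations. The graph has a cycle because $ZW=I$, so $\lambda>0$. We count square roots, logarithms and exponentials as single operations.

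**Theorem 6.** *Let $A$ be nonsingular and symmetric, with index $k$ and at most $q$ nonzeros per row. Then $s\le4kq^2$, the matrix $Z$ is nonsingular, and Algorithm 1 takes $O(\mathrm{nnz}+k^3q^6)$ exact operations. Its output satisfies $\kappa(DAD)\le q\kappa_*$ if $s=0$, and otherwise*

$$\kappa(DAD)\le756\,s^2q^7\kappa_*^3 .$$

*Proof.* *The size of $S$.* Call $\{j,l\}$ a bad pair if $a_{jl}^2>|a_{jj}a_{ll}|$. Its principal submatrix has negative determinant. Choose a maximal family of disjoint bad pairs with no nonzero entry linking two of them. By interlacing, the family has at most $k$ members. The rows of its members have nonzeros in at most $2kq$ columns, and by maximality every bad pair contains one of these column indices. Hence $s\le2kq(q+1)\le4kq^2$. Forming $Z$ costs $O(s^2+sq^2)$, and the operation count follows.

*The matrix $Z$ has a good scaling.* Take any $D_0$ with $\|D_0AD_0\|=1$, and put $\kappa=\kappa(D_0AD_0)$. On $O$, the entries of $D_0$ are at most those of step 2. Increase them to those values, and call the scaled matrix

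$$A_1=\begin{pmatrix}E_1&C_1^T\\C_1&H\end{pmatrix},$$

with the indices of $S$ first. Increasing the scaling factors cannot increase the norm of the inverse, so $\|A_1^{-1}\|\le\kappa$. We have $\|E_1\|\le1$, and no bad pair meets $O$. So every entry of $A_1$ has modulus at most 1, and $\|A_1\|\le q$. This settles the case $s=0$.

The matrix $Z_1=E_1+\mathrm iC_1^TC_1$ is a symmetric scaling of $Z$, and $\|Z_1\|\le2q^2$. Let $v$ be a complex unit vector and put $\beta=\|Z_1v\|$. Taking the imaginary part of $v^*Z_1v$ gives $\|C_1v\|^2\le\beta$. Therefore

$$1/\kappa\le\|E_1v\|+\|C_1v\|\le\beta+(q+1)\sqrt\beta ,$$

which implies $\beta\ge1/(9q^2\kappa^2)$. Thus $Z$ is nonsingular and $\kappa(Z_1)\le18q^4\kappa^2$.

In step 4, one candidate is to take $x=y$ equal to a suitable multiple of the scaling that gives $Z_1$. This shows that $\lambda^2\le\kappa(Z_1)$.

*The output.* Write

$$B=DAD=\begin{pmatrix}E&C^T\\C&H\end{pmatrix},\qquad \widehat Z=D_SZD_S=E+\mathrm iC^TC .$$

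Both $Z$ and $W$ are complex symmetric. Taking geometric means of the constraints for $(j,l)$ and $(l,j)$ shows that the entries of $\widehat Z$ are bounded by $1/s$, and those of $\widehat Z^{-1}$ by $s\lambda^2$. So

$$\|\widehat Z\|\le1,\qquad 1\le z:=\|\widehat Z^{-1}\|\le18s^2q^4\kappa^2.$$

The Hermitian and skew-Hermitian parts of $\widehat Z$ give $\|E\|\le1$ and $\|C\|\le1$. Hence $\|B\|\le2q$.

Let $M$ be $B$ with $H$ replaced by $\mathrm iI$, and let $P$ be the coordinate projector onto $O$. Block inversion gives

$$M^{-1}=-\mathrm iP+\begin{pmatrix}I\\ \mathrm iC\end{pmatrix}\widehat Z^{-1}\begin{pmatrix}I&\mathrm iC^T\end{pmatrix},$$

so $\|M^{-1}\|\le3z$. From $\operatorname{Im}(v^*Mv)=\|Pv\|^2$ and $M=M^T$ we obtain

$$\|PM^{-1}\|^2=\|M^{-1}P\|^2\le\|M^{-1}\|.$$

The difference $V=B-M$ satisfies $V=PVP$ and $\|V\|\le2q$. Also $\|PB^{-1}P\|=\|PA_1^{-1}P\|\le\kappa$, because $B$ and $A_1$ use the same factors on $O$. The identity

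$$B^{-1}=M^{-1}-M^{-1}VM^{-1}+M^{-1}VB^{-1}VM^{-1}$$

now yields

$$\|B^{-1}\|\le3z(1+2q+4q^2\kappa)\le21q^2\kappa z.$$

Thus $\kappa(B)\le756s^2q^7\kappa^3$, and we take the infimum over $D_0$. □

By Theorem 5, for $k\ge5$ this exponent is smaller than that of any method based on the moduli alone.

## 5 Conclusion

We have extended van der Sluis's theorem to nonsingular symmetric indefinite matrices. At index $k$, matching-based scaling gives a condition number of order at most $\kappa_*^{k+1}$, and so does equilibration in a finite $p$-norm to a tolerance below $1/k$. For a fixed number of nonzeros per row, neither the constant nor the bound on the number of iterations involves the order of the matrix. Only $2k$ eigenvalues can need an exponent above 2. For sparse matrices of small index, a small dense computation that uses the signs gives the exponent 3.

The exponent $k+1$ is sharp for every positive tolerance below $1/k$, and the threshold $1/k$ is sharp too. For exact equilibration, and for the best method based on the moduli, we have only placed the exponent between $1+k/2$ and $k+1$. We do not claim that the constants, the iteration bound or the exponent 3 are optimal, and Algorithm 1 has not been tested numerically.

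## A Proofs of the auxiliary results

*Proof of Lemma 2.* The matrices $\operatorname{sign}(B)$ and $J$ are symmetric and orthogonal, with the same inertia. So $\operatorname{sign}(B)=Q^TJQ$ for an orthogonal $Q$. With $F_0=Q(B^2)^{1/4}$ we have $B=F_0^TJF_0$ and $\|F_0\|=1$. In the same way, $SBS=G_0^TJG_0$, where $\|G_0\|=1$ and $\sigma_{\min}(G_0)=\kappa(SBS)^{-1/2}$.

The matrix $Y=G_0(F_0S)^{-1}$ satisfies $Y^TJY=J$, and hence $YJY^T=J$. So $M=Y^TY$ is positive definite and $JMJ=M^{-1}$. It follows that $J$ exchanges the eigenspaces of $M$ for $\lambda$ and $1/\lambda$.

Let $v_1,\dots,v_r$ be orthonormal eigenvectors for all the eigenvalues of $M$ greater than 1, in decreasing order. On the span of the $v_i$ and the $Jv_i$, the matrix $J$ has $r$ eigenvalues of each sign, so $r\le k$. The orthogonal complement is the eigenspace of $M$ for 1. There $J$ has $k-r$ negative and $n-k-r\ge k-r$ positive eigenvalues.

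Choose an orthonormal eigenbasis of $J$ in that complement. Pair each negative eigenvector $b$ with a different positive eigenvector $a$, and let $v_{r+1},\dots,v_k$ be the vectors $(a+b)/\sqrt2$. Let $V_0$ hold the remaining $n-2k$ positive eigenvectors. Then

$$V=[\,v_1,\dots,v_k,\ V_0,\ Jv_k,\dots,Jv_1\,]$$

is orthogonal and commutes with $J$, and $V^TMV=T^2$ for an admissible $T$.

Put $F=V^TF_0$. Then $F^TJF=B$ and $\|F\|=1$. The matrix $G=TFS$ satisfies $G^TG=SF_0^TMF_0S=G_0^TG_0$, so it has the singular values of $G_0$. □

*Proof of Lemma 5.* We start from an accurate scaling and shorten the large gaps between its logarithms. Gap arguments of this kind are standard for bounding scaling factors; see, for example, [1]. Here Lemma 4 limits the number of gaps to $2k$.

Put $\kappa=\kappa(A)$ and $\eta=\delta/(16(k+1)^2)$. By the convergence of (1), there is a vector $u$ such that $B=(a_{ij}e^{u_i+u_j})$ has $|r_i-1|\le\eta$ for all $i$. By Lemma 1, $\|B\|\le2q$ and $1/(2(k+1)q)$ is a Hall level. Lemma 4 then shows that at most $k$ of the $u_i$ exceed $g$, and at most $k$ lie below $-g$.

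The set $\{g\}\cup\{|u_i|:|u_i|>g\}$ has at most $2k+1$ points. Call an interval $(\theta,\theta')$ between consecutive points *long* if $\theta'-\theta>g$. Let $\phi$ be the odd, continuous, piecewise linear function with slope $g/(\theta'-\theta)$ on each long interval and on its mirror image, and slope 1 elsewhere. Put $y_i=\phi(u_i)$. Then $\|y\|_\infty\le(2k+1)g$.

For a long interval, let $U=\{i:u_i\ge\theta'\}$ and $L=\{i:u_i\le-\theta'\}$. Since $u_j\ge-\theta$ for $j\notin L$,

$$\|A(U,L^c)\|\le e^{\theta-\theta'}\|B\|\le2qe^{-g}<1/\kappa .$$

If $|U|>|L|$, a unit combination of the rows of $A$ in $U$ would vanish on $L$ and so have norm below $1/\kappa=\sigma_{\min}(A)$. Hence $|U|\le|L|\le k$.

The entries of $B(U^c,L)$ have modulus at most $e^{-g}$. By symmetry of $B$,

$$\sum_{i\in U,\ j\notin L}|b_{ij}|^p=\sum_{i\in U}r_i-\sum_{j\in L}r_j+\sum_{i\notin U,\ j\in L}|b_{ij}|^p\le2k\eta+kqe^{-g}.\tag{7}$$

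We have $y_i+y_j=\phi(u_i)-\phi(-u_j)$. So replacing $u$ by $y$ changes entry $(i,j)$ only if a long interval or its mirror image lies between $-u_j$ and $u_i$. There are two cases.

- If $u_i+u_j<0$, the old and new entries both have modulus at most $e^{-g}$.
- If $u_i+u_j>0$, the modulus of the entry does not increase, and either $(i,j)$ or $(j,i)$ occurs on the left of (7) for that interval.

There are at most $2k$ long intervals. Each new sum $r_i'$ therefore satisfies

$$|r_i'-1|\le\eta+qe^{-g}+2k(2k\eta+kqe^{-g})\le\delta/2 .$$

It follows that $|\rho_i(y)|=|\log r_i'|/p\le\delta$. □
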